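# The Cost of High Accuracy in Heavily Constrained and Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) leads to convex problems with a large number $m$ of smooth constraints or losses. Haddadpour, Kamani, Mahdavi and Karbasi solve such problems with $O((m+\kappa'\sqrt m)K)$ component evaluations, where $K$ is the logarithm of the inverse accuracy. Their condition number $\kappa'$ belongs to a smoothed problem and grows as the error shrinks. For strongly convex objectives, and with the condition number $\kappa$ of the original problem, we show that
$$O\big((m+\sqrt{m\kappa})K+m\kappa^{1/3}K^{2/3}\big)$$
evaluations suffice. The asymptotic linear rate is therefore that of an unconstrained finite sum. A lower bound for all randomized algorithms matches this up to an absolute constant when $\kappa\ge\min\{m,K\}$, so the exponent $2/3$ is exact. The upper bound covers arbitrary convex uncertainty sets and penalties that admit the empirical distribution, and it improves when the set is small.

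## 1 Introduction

A distributionally robust model is trained against the worst distribution near the empirical one. With a Wasserstein ball, the training problem has one or more constraints per sample. With a divergence, it is a maximum over reweightings of the sample. Both have the form
$$\min_{x\in\mathbb R^d}\Big[\Psi(x)\triangleq\max_{p\in\mathcal U}\mathcal L(x,p)\Big],\qquad \mathcal L(x,p)\triangleq r(x)+\sum_{i=1}^m p_if_i(x)-h(p).\tag{1}$$
Here $r$ and $h$ are known convex functions, and $\mathcal U=\operatorname{dom}h$ is a subset of the probability simplex. The $f_i$ are convex and $L$-smooth. One *call* returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x\in\operatorname{dom}r$. We write $\kappa=L/\mu$ for a growth modulus $\mu$, and $K=\ln(\Delta/\epsilon)$ for an initial gap $\Delta$ and a target error $\epsilon$.

The main theorem of Haddadpour et al. [1, Theorem 4.1] gives $O((m+\kappa'\sqrt m)K)$ calls for the heavily constrained case. Its condition number $\kappa'$ is at least of order $1/\epsilon$ (see Section 4.1). Their Remark 2 compares the theorem with the finite-sum benchmark $(m+\sqrt{m\kappa})K$ and leaves the gap open.

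There is a reason to doubt that the benchmark can be reached. A few important constraints may hide among many irrelevant ones, and then a single constant-factor reduction of the error costs $\Omega(m\kappa^{1/3})$ calls (cf. [6]). Restarting even an optimal fixed-accuracy method therefore guarantees no better than $m\kappa^{1/3}K$. We show that this cost does not add up over successive reductions. The multipliers can move only a bounded amount during the whole run, and all accuracy levels share that budget.

Our **contributions** are as follows.

- We solve (1) with $O((m+\sqrt{m\kappa})K+m(\kappa D)^{1/3}K^{2/3})$ expected calls, where $D\le2$ is the squared Hellinger radius of $\mathcal U$. No logarithms are hidden. It suffices that $r$ is strongly convex, or more generally that the Lagrangian has quadratic growth.
- Under the weaker growth condition of [1], the same bound holds with $K$ in place of $K^{2/3}$.
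- We prove a matching lower bound in the strongly convex case. For heavily constrained problems with $\kappa\ge\min\{m,K\}$, the complexity is $\Theta(\sqrt{m\kappa}\,K+m\kappa^{1/3}K^{2/3})$.

These results count calls. Between calls, our algorithm solves explicit convex subproblems, so its iterations cost more arithmetic and memory than those of [1]. Proofs are in the **appendix**.

### 1.1 Related Work

**DRO and heavily constrained optimization.** Constraint sampling and the use of a single projection go back to [2, 3], with sublinear rates. Nesterov [4] and Zhang and Lan [5] linearize all constraints in each iteration and solve the resulting subproblem, which takes $O(m\sqrt\kappa K)$ calls. To our knowledge, this is the best published linear rate for general smooth constraints.

Carmon, Jambulapati, Jin and Sidford [6, 7] study the maximum of convex $\ell$-Lipschitz functions on the unit ball. They prove a lower bound of order $m(L/\epsilon)^{1/3}+\sqrt{mL/\epsilon}$ and an upper bound $\tilde O(m(L/\epsilon)^{1/3}+\ell^2/\epsilon^2)$. Theirs is the closest work. The exponent $1/3$ is due to them, as is the idea that one pass controls smoothed weights throughout a ball. The methods of [8] for DRO and of [9] for finite-sum constraints converge sublinearly. Drago [10] converges linearly, at a rate that deteriorates as the dual penalty vanishes.

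**Finite-sum and composite optimization.** The benchmark $(m+\sqrt{m\kappa})K$ is studied in [11, 12]. Our outer loop is an accelerated proximal point method [13], used as in [14, 15]. It includes decreasing smoothing [16] and a nonquadratic multiplier update [17]. Our inner loop is an incremental cutting-plane method (cf. [18, 19]), and its sampling step is analyzed like dual coordinate ascent with importance sampling [15, 20]. Replacing entropy by a square-root potential to save a logarithm is familiar from bandits [21]. The lower bound builds on the hidden chains of [6, 12]. The new elements are the accounting across accuracy levels, a perturbation that limits how often components must be refreshed, and the $K^{2/3}$ lower bound.

## 2 DRO via Composite Optimization

Let $u=(1/m,\dots,1/m)$. We measure the size of $\mathcal U$ by any number $D\in(0,2]$ such that
$$\psi(p)\triangleq\frac1m\sum_{i=1}^m\big(\sqrt{mp_i}-1\big)^2\le D\qquad\text{for all }p\in\mathcal U.$$
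The value $D=2$ is always valid.

**DRO with Wasserstein distance.** Reformulations such as [22] lead to
$$r^*=\min_x\ r(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i\in[m].\tag{2}$$
Take $m+1$ components, $f_i=\alpha g_i$ and $f_{m+1}=0$. Let $h$ be $\bar\gamma\ge0$ times the KL divergence from the uniform distribution. Then (1) becomes
$$\Psi(x)=r(x)+\bar\gamma\ln\frac{1+\sum_i e^{\alpha g_i(x)/\bar\gamma}}{m+1},\tag{3}$$
which is the objective in [1]. We also allow $\bar\gamma=0$, which gives the penalty function $r+\alpha\max_i(g_i)_+$.

**DRO with $\chi^2$ divergence.** The penalized problem has $h(p)=\nu m\|p-u\|^2$. The constrained problem takes $h$ to be the indicator of $\{m\|p-u\|^2\le R\}$. Since $\psi(p)\le m\|p-u\|^2$, it has $D\le R$.

**DRO with KL divergence.** Here $h=\nu\,\mathrm{KL}(\cdot\|u)$, or $h$ is the indicator of a KL ball of radius $R$. In the latter case $D\le R$ again, because $\psi\le\mathrm{KL}(\cdot\|u)$.

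| Reference | Problem | Calls | Growth condition |
|---|---|---|---|
| [1] | constraints | $O((m+\kappa'\sqrt m)K)$ with $\kappa'\gtrsim1/\epsilon$ | (b) |
| [4, 5] | maximum, constraints | $O(m\sqrt\kappa K)$ | strongly convex |
| [7], restarted | maximum | $\tilde O(m\kappa^{1/3}K+\ell^2/(\mu\epsilon))$ | strongly convex |
| [10] | $\nu$-strongly convex $h$ | $O((m+mp_{\max}\kappa+m^{3/2}\ell/\sqrt{\mu\nu})K)$ | strongly convex |
| **Theorem 1(b)** | (1) | $O((m+\sqrt{m\kappa}+m(\kappa D)^{1/3})K)$ | (b) |
| **Theorem 1(a)** | (1) | $O((m+\sqrt{m\kappa})K+m(\kappa D)^{1/3}K^{2/3})$ | (a) |
| **Theorem 3** | maximum, constraints | $\Omega(\sqrt{m\kappa}K+m\kappa^{1/3}K^{2/3})$ | strongly convex |

*Table 1. Conditions (a) and (b) are in Definition 1. Strong convexity implies (a), and (a) implies (b). Here $\ell$ is a Lipschitz constant of the $f_i$ and $p_{\max}$ is the largest admissible weight.*

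## 3 The Proposed Algorithm

The method has a switch $\iota$, equal to $1$ under condition (a) and to $0$ under condition (b). Set
$$T=\max\Big\{3,\ \sqrt{8\kappa/m},\ 2(\kappa D/K^{\iota})^{1/3}\Big\},\qquad\theta=\frac1T,\qquad N=\lceil2T(K+3)\rceil,\qquad\lambda=\frac{\mu T^2}8,$$
$$\beta=(1-\theta)^2,\qquad q=\frac{1-\theta}{1-\theta/2},\qquad\gamma_t=\frac{\Delta}{D}q^t,\qquad\tau=\begin{cases}D/N,&\iota=1,\\ \theta D,&\iota=0.\end{cases}$$
These choices give
$$\lambda\ge\max\{\mu,\ L/m,\ \tau L\},\qquad\tau N\ge D,\qquad\tfrac12\le q\le1-\tfrac\theta2.\tag{4}$$

Step $t$ works with the smoothed objective
$$\Psi_t(x)=\max_{p\in\mathcal U}\{\mathcal L(x,p)-\gamma_t\phi_t(p)\},\qquad\phi_t(p)=\psi(p)-\frac{\iota\theta}2\sum_{j=0}^{t-1}\frac{\mathcal L(x_j,p)}{\gamma_j}.$$
The sum in $\phi_t$ is the multiplier update. It uses only values $f_i(x_j)$ that have already been computed, and $\phi_t-\psi$ is convex.

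> **Algorithm 1 (outer loop).**
> 1. Call every component at $x_0$, store the tangents, and set $x_{-1}=x_0$.
> 2. For $t=1,\dots,N$, set $y_t=x_{t-1}+\beta(x_{t-1}-x_{t-2})$. Run Algorithm 2 on $P_t(x)=\Psi_t(x)+\frac\lambda2\|x-y_t\|^2$ to obtain $(x_t,p_t)$.
> 3. Output the weighted average $\bar x$ in which $x_N$ has weight $1/\gamma_N$ and each $x_t$ with $0\le t<N$ has weight $\iota\theta/(2\gamma_t)$.

Let $\hat f_i\le f_i$ be the maximum of all tangents of $f_i$ stored so far, including those from earlier steps. Let $\hat{\mathcal L}$ be $\mathcal L$ with $\hat f_i$ in place of $f_i$. With $\eta=\tau\gamma_t$ and integer *levels* $k_i\ge0$, the model in step $t$ is
$$S(x,p)=\hat{\mathcal L}(x,p)-\gamma_t\phi_t(p)+\frac\lambda2\|x-y_t\|^2+\frac\eta m\sum_{i=1}^m\min\{\sqrt{mp_i},\,k_i\}.\tag{5}$$
We call the last term the *bonus*. It is concave, and it lies in $[0,\eta]$ because $\sum_i\sqrt{mp_i}\le m$.

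The model is closed and strongly convex in $x$. It is upper semicontinuous and strictly concave in $p$ on the simplex, with value $-\infty$ outside $\mathcal U$. It therefore has a unique saddle point $(\hat x,\hat p)$, whose value we denote by $M$. These are recomputed after every change to the model, which requires no calls. To *refresh* $i$ means to call $f_i$ at $\hat x$ and store the tangent.

> **Algorithm 2 (inner loop).**
>
> *Start a round.* Set all $k_i=0$. Set $M_0$ and the stamps $M_1,\dots,M_m$ equal to $M$. Refresh all components at the same point $\hat x$. Then repeatedly apply the first rule that is applicable.
> 1. If $M>M_0+2\eta$, start a new round.
> 2. If $\sqrt{m\hat p_i}\ge k_i+1$ for some $i$, increase that $k_i$ by one.
> 3. If $M-M_i>\eta/(2k_i+2)$ for some $i$, set $M_i=M$ and refresh $i$.
> 4. With probability $1/m$, evaluate $P_t(\hat x)$ using $m$ calls, without changing the model, and return $(\hat x,\hat p)$ if $P_t(\hat x)\le M+\eta$. If nothing was returned, draw $i$ with probability $(1+m\hat p_i)/(2m)$ and refresh it.

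Unlike entropy, $\psi$ is bounded independently of $m$. In exchange, components with large weights need more accurate tangents, and Rule 3 provides them. Many components could become heavy one after another, which would make Rule 3 expensive. The bonus prevents this: every increase of a level raises $M$, so a round contains only $O(m)$ increases.

## 4 Convergence Analysis

**Assumption 1.** We have $m\ge2$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The functions $r$ and $h$ are closed, proper and convex, and $u\in\mathcal U$. The set $X^*$ of minimizers of $\Psi$ is nonempty, and $\Psi^*$ denotes the minimum.

**Assumption 2.** We are given $x_0\in\operatorname{dom}r$ and $\Delta>0$ such that $K=\ln(\Delta/\epsilon)\ge1$ and
$$\Delta\ge\Psi(x_0)-\min_x\Big\{r(x)-h(u)+\frac1m\sum_i\big[f_i(x_0)+\langle\nabla f_i(x_0),x-x_0\rangle\big]+\frac\mu2\|x-x_0\|^2\Big\}.$$
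The right-hand side is finite and can be computed with $m$ calls.

### 4.1 Optimally Strongly Convex Objectives

Write $\operatorname{dist}(x)$ for the distance from $x$ to $X^*$.

**Definition 1.** Let $\mu>0$.

- (a) *The Lagrangian is optimally strongly convex* if some $p^*\in\mathcal U$ satisfies $\mathcal L(x,p^*)\ge\Psi^*+\frac\mu2\operatorname{dist}(x)^2$ for all $x$.
- (b) *The objective is optimally strongly convex* if $\Psi(x)\ge\Psi^*+\frac\mu2\operatorname{dist}(x)^2$ for all $x$.

Condition (b) is the growth hypothesis of [1], up to a factor of two in $\mu$, and (a) implies it. Condition (a) holds when $r$ is $\mu$-strongly convex, with $p^*$ any dual solution. Neither condition requires a unique minimizer.

**Theorem 1.** *Let Assumptions 1 and 2 hold, together with (a) or (b). Algorithm 1 terminates almost surely, and its output satisfies $\Psi(\bar x)-\Psi^*\le\epsilon$. The expected number of calls is*
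$$O\Big((m+\sqrt{m\kappa})K+m(\kappa D)^{1/3}K^{2/3}\Big)\qquad\text{under (a)},$$
$$O\Big((m+\sqrt{m\kappa})K+m(\kappa D)^{1/3}K\Big)\qquad\text{under (b)}.$$
*The implied constants are absolute.*

**Comparison with previous results.** The condition number $\kappa'$ in [1] is built from the Lipschitz constants of $\bar\gamma\ln(\cdot)$, of $e^{\alpha g_i/\bar\gamma}$, and of their derivatives, with $\bar\gamma=\epsilon/\ln(m+1)$. That paper assumes that constraint gradients have norm at least $\rho$ on the boundary of the feasible set. There, the outer function has slope at least $\bar\gamma$, and an inner function has curvature at least $\alpha^2\rho^2/\bar\gamma^2$. Hence $\kappa'\gtrsim\alpha^2\rho^2/(\mu\bar\gamma)$, and the bound of [1] is polynomial in $1/\epsilon$. Our $\kappa$ depends only on $\mu$ and on the smoothness of the convex functions $\alpha g_i$.

Compared with [4, 5], part (a) reduces the coefficient of $K$ by a factor of order $\min\{\sqrt m,\sqrt\kappa\}$. Unlike [7, 10], it involves neither a Lipschitz constant of the losses nor the strength of the penalty.

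The next corollary returns to the constrained problem. Its second part needs no projection.

**Corollary 2.** *Apply Theorem 1 to (3) with $0\le\bar\gamma\le\epsilon/\ln(m+1)$, and let $v=\max_ig_i(\bar x)_+$. Each of the following points $x'$ is feasible for (2) and satisfies $r(x')\le r^*+2\epsilon$.*

1. *The projection of $\bar x$ onto the feasible set, provided that $\|x'-\bar x\|\le v/\rho$, that $r$ is $G$-Lipschitz between these points, and that $\alpha\ge G/\rho$. These are the conditions used in the proof in [1].*
2. *The point $(\varsigma\bar x+vx^\circ)/(\varsigma+v)$, provided that $\max_ig_i(x^\circ)\le-\varsigma<0$ and $\alpha\ge(r(x^\circ)-r^*)/\varsigma$.*

**Remark 1.** The last term in part (a) equals both $(\sqrt{m\kappa}K)^{2/3}(m^2D)^{1/3}$ and $(mK)^{2/3}(m\kappa D)^{1/3}$. By the AM–GM inequality, the number of calls is
$$O\big((m+\sqrt{m\kappa})K+Dm\min\{m,\kappa\}\big).$$
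This is the benchmark of [1, Remark 2] plus a term that does not depend on $\epsilon$.

**Remark 2.** Divergence balls of radius $O(1/m)$ are the ones used for variance regularization [23]. They have $D=O(1/m)$. Under (a), such problems are therefore solved in $O((m+\sqrt{m\kappa})K)$ calls at every accuracy.

### 4.2 A Matching Lower Bound

**Theorem 3.** *Let $m\ge2$, $0<\vartheta\le1$, $\kappa\vartheta\ge1$ and $K\ge64$. Let $h$ be the indicator of a closed convex subset of the simplex that contains $(1-\vartheta)u+\vartheta p$ for every probability vector $p$. Suppose a randomized algorithm makes at most $Q$ calls. Suppose it returns an $\epsilon$-minimizer with probability at least $1/2$ on every instance, of any dimension, that satisfies Assumptions 1 and 2 and has $\mu$-strongly convex $r$. Then*
$$Q\ge2^{-10}\Big(\sqrt{m\kappa}\,K+m(\kappa\vartheta)^{1/3}K^{2/3}\Big).$$
*For $\vartheta=1$, the same bound holds for finding a feasible $\epsilon$-optimal point of (2), with $L$-smooth constraints whose optimal multipliers sum to at most $2$.*

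**Discussion on tightness.** Stopping Algorithm 1 at twice its expected-cost bound gives an algorithm of this kind. For the full simplex, take $\vartheta=1$ and $D=2$. When $\kappa\ge\min\{m,K\}$, the term $mK$ is dominated by the other two. For $K\ge64$ the complexity is then
$$\Theta\big(\sqrt{m\kappa}\,K+m\kappa^{1/3}K^{2/3}\big).$$
For the balls $\{\psi\le D\}$ and $\{\|p-u\|_1\le D\}$, one may take $\vartheta=D/2$. Since $\psi(p)\le\|p-u\|_1$, the factor $D^{1/3}$ is sharp for both.

## 5 Conclusion

With a strongly convex objective, many smooth constraints can be handled at the linear rate of an unconstrained finite sum. The additional cost is of order $m\kappa^{1/3}K^{2/3}$, and it cannot be avoided. Three questions remain. We do not know whether $K^{2/3}$ is achievable under condition (b) alone. Our lower bound does not match the term $mK$ when $\kappa<\min\{m,K\}$. Finally, we assume that the model (5) is solved exactly, and we have not optimized the arithmetic this requires.

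# Appendix

Appendix A bounds the cost of one step in terms of the initial error of its model. Appendix B bounds the sum of these errors. Appendix C combines the two, and Appendix D proves the lower bound.

## A Analysis of the Inner Loop

Fix $t$. Write $\gamma=\gamma_t$, $w_i=m\hat p_i$ and $e_i=f_i(\hat x)-\hat f_i(\hat x)\ge0$. Every $w_i$ is positive. Otherwise $-\psi$ would have infinite slope at $\hat p$ in the direction of $u\in\mathcal U$, while the other concave terms have slope bounded below.

Within a round, the model only increases pointwise. Let $S'\ge S$ be a later model in the same round, with minimizer $\hat x'$ and value $M'$. Strong convexity gives
$$M'\ge S'(\hat x',\hat p)\ge S(\hat x',\hat p)\ge M+\frac\lambda2\|\hat x'-\hat x\|^2.\tag{6}$$

**Lemma 4.** *Whenever Rule 4 is reached, $P_t(\hat x)\le M+2\sum_i\hat p_ie_i$.*

*Proof.* The model contains a tangent of $f_i$ taken at the minimizer $\tilde x$ of an earlier model in this round, whose value was $M_i$. Rules 2 and 3 do not apply. By smoothness, (6) and $\lambda\ge\tau L$,
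$$e_i\le\frac L2\|\hat x-\tilde x\|^2\le\frac L\lambda(M-M_i)\le\frac{\gamma}{2(k_i+1)}\le\frac\gamma{2\sqrt{w_i}}.\tag{7}$$

The function $S(\hat x,\cdot)+\gamma\psi$ is concave, and $\psi$ is differentiable at $\hat p$. Optimality of $\hat p$ therefore bounds $M-S(\hat x,p)$ below by $\gamma$ times the Bregman divergence of $\psi$. For all $p\in\mathcal U$, this reads
$$S(\hat x,p)\le M-\frac\gamma m\sum_i\frac{(\sqrt{mp_i}-\sqrt{w_i})^2}{\sqrt{w_i}}.$$
Since $mp_i\le2w_i+2(\sqrt{mp_i}-\sqrt{w_i})^2$, inequality (7) gives
$$\sum_ip_ie_i\le2\sum_i\hat p_ie_i+\frac\gamma m\sum_i\frac{(\sqrt{mp_i}-\sqrt{w_i})^2}{\sqrt{w_i}}.$$
The bonus is nonnegative, so $P_t(\hat x)\le\max_p\{S(\hat x,p)+\sum_ip_ie_i\}$. Adding the last two displays proves the claim. ∎

**Lemma 5.** *Refreshing $i$ increases $M$ by at least $\hat p_ie_i/(4(1+w_i))$.*

*Proof.* By the subdifferential sum rule, there is $g\in\partial\hat f_i(\hat x)$ such that $\hat x$ still minimizes $S(\cdot,\hat p)$ when $\hat f_i$ is replaced by $A(x)=\hat f_i(\hat x)+\langle g,x-\hat x\rangle$. The function $f_i-A$ is nonnegative and $L$-smooth on $\mathbb R^d$, and it equals $e_i$ at $\hat x$. Hence its gradient $b=\nabla f_i(\hat x)-g$ satisfies $\|b\|^2\le2Le_i$.

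For any $c\in[0,1]$, the new $\hat f_i$ dominates $A(x)+c(e_i+\langle b,x-\hat x\rangle)$, which is a convex combination of $A$ and the new tangent. Evaluating the new model at $\hat p$ gives
$$M'-M\ge\min_z\Big\{c\hat p_i(e_i+\langle b,z\rangle)+\frac\lambda2\|z\|^2\Big\}\ge c\hat p_ie_i\Big(1-\frac{c\hat p_iL}\lambda\Big).$$
Now use $L/\lambda\le m$ and take $c=1/(2(1+w_i))$. ∎

Let $M_t^\circ$ be the first model value in step $t$, computed with all levels zero and before any refresh. Define
$$W_t=\min P_t-M_t^\circ\ge0.$$

**Lemma 6.** *Conditionally on the earlier steps, step $t$ terminates almost surely and makes at most $80m(1+W_t/\eta)$ calls in expectation.*

*Proof.* **Rounds.** With zero bonus, the model value is at most $\min P_t$. Resetting the levels lowers $M$ by at most $\eta$, so $M_0$ grows by more than $\eta$ from one round to the next. Hence Rule 1 applies at most $W_t/\eta$ times. Also $M\le\min P_t+\eta$ at all times. The sum of all increases of $M$ during the step is therefore at most $2W_t+\eta$.

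**Rules 2 and 3.** Rule 2 adds $\eta/m$ to $S(\cdot,\hat p)$, so it raises $M$ by at least $\eta/m$. It is applied only when $M\le M_0+2\eta$. The final levels $\bar k_i$ of a round thus satisfy $\sum_i\bar k_i\le2m+1$.

Successive stamps of $i$ lie in $[M_0,M_0+2\eta]$ and differ by more than $\eta/(2\bar k_i+2)$. So Rule 3 makes at most $4\sum_i(\bar k_i+1)\le14m$ calls per round. With the opening pass, a round makes at most $15m$ calls outside Rule 4.

**Rule 4.** An application with $P_t(\hat x)\le M+\eta$ ends the step with probability $1/m$. The expected number of such applications is at most $m$.

In any other application, Lemma 4 gives $\sum_i\hat p_ie_i>\eta/2$. By Lemma 5, the conditional expected increase of $M$ is then at least
$$\sum_i\frac{1+w_i}{2m}\cdot\frac{\hat p_ie_i}{4(1+w_i)}>\frac\eta{16m}.$$
The expected number of these applications is thus at most $16m(1+2W_t/\eta)$.

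Each application of Rule 4 costs at most two calls in expectation. The total is at most
$$15m(1+W_t/\eta)+2m+32m(1+2W_t/\eta)\le80m(1+W_t/\eta).\qquad∎$$

## B Analysis of the Outer Loop

Adding a constant to $r$ does not change the iterates, so assume $\Psi^*=0$. Put
$$s_t=x_t-y_t,\qquad v_t=x_t-x_{t-1},\qquad\Phi_t=\frac{\Psi_t(x_t)}{\gamma_t},\qquad\Sigma_t=\sum_{j=1}^t\frac{\lambda\|s_j\|^2}{\gamma_j}.$$
Then $v_0=0$ and $v_t=\beta v_{t-1}+s_t$.

Let $\hat{\mathcal L}_t$ be the model Lagrangian when step $t$ returns, and let $l_t=\hat{\mathcal L}_t(x_t,p_t)$. The point $x_t$ minimizes $\hat{\mathcal L}_t(\cdot,p_t)+\frac\lambda2\|\cdot-y_t\|^2$, so
$$\mathcal L(x,p_t)\ge\hat{\mathcal L}_t(x,p_t)\ge l_t-\lambda\langle s_t,x-x_t\rangle\qquad\text{for all }x.\tag{8}$$
The stopping test and the bound on the bonus give
$$a_t\triangleq\frac{l_t}{\gamma_t}-\phi_t(p_t)\ge\Phi_t-2\tau.\tag{9}$$

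**Lemma 7.** *We have $\Phi_0\le4D$ and $\Sigma_N\le16\tau N$, and $-D\le\Phi_t\le14D$ for $0\le t\le N$.*

*Proof.* Let $z_0=x_0$ and $z_t=x_{t-1}+v_t/\theta$. Define
$$Y_t=\frac{\mu\operatorname{dist}(x_t)^2}{2\gamma_t},\qquad Z_t=\frac{\mu\operatorname{dist}(z_t)^2}{16\gamma_t}.$$

**Initial values.** Evaluate the minimum in Assumption 2 at the midpoint of $x_0$ and its projection onto $X^*$. By convexity and (b),
$$\Psi(x_0)-\Delta\le\tfrac12\Psi(x_0)+\tfrac\mu8\operatorname{dist}(x_0)^2\le\tfrac34\Psi(x_0).$$
So $\Psi(x_0)\le4\Delta$, which gives $\Phi_0\le4D$ and $Z_0\le D/2$.

**One step.** By (8) and (9), every $x$ satisfies
$$\Phi_t\le\frac{\Psi_t(x)}{\gamma_t}+\frac\lambda{2\gamma_t}\big(\|x-y_t\|^2-\|x-x_t\|^2-\|s_t\|^2\big)+2\tau.\tag{10}$$
Let $\tilde z=(1-\theta)z_{t-1}+\theta x_{t-1}$. The definitions give
$$y_t=(1-\theta)x_{t-1}+\theta\tilde z,\qquad x_t=(1-\theta)x_{t-1}+\theta z_t.$$
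Let $x^*$ be the projection of $\tilde z$ onto $X^*$, and take $x=(1-\theta)x_{t-1}+\theta x^*$. Then $\|x-x_t\|\ge\theta\operatorname{dist}(z_t)$. By convexity of the squared distance,
$$\|x-y_t\|^2=\theta^2\operatorname{dist}(\tilde z)^2\le\theta^2\big[(1-\theta)\operatorname{dist}(z_{t-1})^2+\theta\operatorname{dist}(x_{t-1})^2\big].$$

Since $\mathcal L(x^*,p)\le0$ and $(1-\theta)/q=1-\theta/2$, convexity also gives
$$\frac{\mathcal L(x,p)}{\gamma_t}\le\Big(1-\frac\theta2\Big)\frac{\mathcal L(x_{t-1},p)}{\gamma_{t-1}}.$$
If $\iota=1$, the definition of $\phi_t$ yields $\Psi_t(x)/\gamma_t\le\Phi_{t-1}$. If $\iota=0$, then $\psi\ge0$ yields $\Psi_t(x)/\gamma_t\le(1-\theta/2)\Phi_{t-1}$. Substitute these bounds in (10), and use $\lambda\theta^2=\mu/8$ and $q\ge1/2$:
$$\Phi_t+Z_t+\frac{\lambda\|s_t\|^2}{2\gamma_t}\le\Big(1-\frac{(1-\iota)\theta}2\Big)\Phi_{t-1}+\Big(1-\frac\theta2\Big)Z_{t-1}+\frac\theta4Y_{t-1}+2\tau.\tag{11}$$

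**Condition (a), $\iota=1$.** Taking $p=p^*$ in the definition of $\Psi_t$ gives
$$\Phi_t+D\ge\frac\theta2\sum_{j<t}Y_j\ge0.$$
Sum (11) and use $\tau N=D$ to obtain
$$\Phi_t+\tfrac12\Sigma_t\le\tfrac92D+\tfrac12(\Phi_t+D)+2D.$$
Thus $\Phi_t+\Sigma_t\le14D$, and the claims follow.

**Condition (b), $\iota=0$.** Here $\Phi_t+D\ge\Psi(x_t)/\gamma_t\ge Y_t\ge0$. With $U_t=\Phi_t+D+Z_t$ and $\tau=\theta D$, inequality (11) gives
$$U_t+\frac{\lambda\|s_t\|^2}{2\gamma_t}\le\Big(1-\frac\theta4\Big)U_{t-1}+\frac52\theta D.$$
Since $U_0\le\frac{11}2D$, induction gives $U_t\le10D$. Summation gives $\Sigma_N\le11D+5\tau N\le16\tau N$. ∎

The next lemma shows that the tangents inherited from earlier steps are accurate on average. This is why restarting the inner loop costs no logarithmic factor.

**Lemma 8.** $\sum_{t=1}^NW_t/\gamma_t\le121\,\tau N$.

*Proof.* Since $\min P_t\le P_t(x_t)$,
$$\frac{W_t}{\gamma_t}\le\Phi_t+\frac{\lambda\|s_t\|^2}{2\gamma_t}-\frac{M_t^\circ}{\gamma_t}.\tag{12}$$
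We bound each $M_t^\circ$ from below.

**First step.** Evaluate the model at $p=u$. The minimum in Assumption 2 is at least $-\Delta$, and hence so is $\mathcal L(x_0,u)$. As $\lambda\ge\mu$ and $\psi(u)=0$,
$$\frac{M_1^\circ}{\gamma_1}\ge-\frac\Delta{\gamma_1}-\frac{\theta\Delta}{2\gamma_0}\ge-3D.$$

**Later steps.** Put $\bar q=q(1-\iota\theta/2)$, and evaluate the first model of step $t+1$ at $p_t$. Use (8), the identity $y_{t+1}-x_t=\beta v_t$, and $\mathcal L(x_t,p_t)\ge l_t$. Minimizing over $x$ gives
$$\frac{M_{t+1}^\circ}{\gamma_{t+1}}\ge a_t+\frac{1-\bar q}q\cdot\frac{l_t}{\gamma_t}-\frac\lambda{\gamma_{t+1}}\Big(\beta\langle s_t,v_t\rangle+\frac12\|s_t\|^2\Big).$$
On the other hand, (8) at $x=x_{t-1}$ gives
$$\Phi_{t-1}\ge\frac{\mathcal L(x_{t-1},p_t)}{\gamma_{t-1}}-\phi_{t-1}(p_t)=\frac{\bar q\,\mathcal L(x_{t-1},p_t)}{\gamma_t}-\phi_t(p_t)\ge a_t-(1-\bar q)\frac{l_t}{\gamma_t}+\frac{\bar q\lambda\langle s_t,v_t\rangle}{\gamma_t}.$$
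Eliminating $l_t$ between these two inequalities,
$$\frac{M_{t+1}^\circ}{\gamma_{t+1}}\ge a_t+\frac{a_t-\Phi_{t-1}}q+\frac\lambda{\gamma_{t+1}}\Big((\bar q-\beta)\langle s_t,v_t\rangle-\frac12\|s_t\|^2\Big).$$
Both $\bar q$ and $\beta$ lie in $[1-2\theta,1]$, and $2\theta\|s_t\|\|v_t\|\le\|s_t\|^2+\theta^2\|v_t\|^2$. With (9) and $q\ge1/2$, we get
$$\frac{M_{t+1}^\circ}{\gamma_{t+1}}\ge\Phi_t+\frac{\Phi_t-\Phi_{t-1}}q-6\tau-\frac\lambda{\gamma_t}\big(3\|s_t\|^2+2\theta^2\|v_t\|^2\big).\tag{13}$$

**Velocities.** By convexity, $\|v_t\|^2\le\beta\|v_{t-1}\|^2+\|s_t\|^2/(1-\beta)$. Since $\beta/q\le1-\theta$ and $1-\beta\ge\theta$,
$$\frac{\|v_t\|^2}{\gamma_t}\le(1-\theta)\frac{\|v_{t-1}\|^2}{\gamma_{t-1}}+\frac{\|s_t\|^2}{\theta\gamma_t}.$$
Summing gives $\sum_{t\le N}\lambda\theta^2\|v_t\|^2/\gamma_t\le\Sigma_N$.

**Summation.** Insert these bounds in (12). The terms in $\Phi$ telescope, and Lemma 7 gives
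$$\sum_{t=1}^N\frac{W_t}{\gamma_t}\le\Phi_N+\frac{\Phi_0-\Phi_{N-1}}q+3D+6\tau N+\frac{11}2\Sigma_N\le27D+94\tau N\le121\,\tau N.\qquad∎$$

## C Proof of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Keep the normalization $\Psi^*=0$. Let $A\ge1/\gamma_N$ be the sum of the averaging weights. For every $p\in\mathcal U$, convexity and Lemma 7 give
$$A\,\mathcal L(\bar x,p)\le\frac{\mathcal L(x_N,p)}{\gamma_N}-\phi_N(p)+\psi(p)\le\Phi_N+D\le15D.$$
Therefore
$$\Psi(\bar x)\le15\Delta q^N\le15\Delta e^{-\theta N/2}\le15e^{-3}\epsilon\le\epsilon.$$

Lemma 8 holds on every run. By Lemma 6, the expected number of calls is at most
$$m+80m\,\mathbb E\sum_{t=1}^N\Big(1+\frac{W_t}{\tau\gamma_t}\Big)\le m+80\cdot122\,mN=O(mTK).$$
Substituting the value of $T$ gives both bounds. ∎

**Proof of Corollary 2.** The function (3) is at most $r$ on feasible points, so $\Psi^*\le r^*$. Also $\Psi(\bar x)\ge r(\bar x)+\alpha v-\bar\gamma\ln(m+1)$. Hence
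$$r(\bar x)+\alpha v\le r^*+2\epsilon.$$
In the first case, $r(x')\le r(\bar x)+Gv/\rho\le r^*+2\epsilon$. In the second case, $x'$ is feasible by convexity of the $g_i$, and
$$r(x')-r^*\le\frac{\varsigma(2\epsilon-\alpha v)+v\,(r(x^\circ)-r^*)}{\varsigma+v}\le2\epsilon.\qquad∎$$

## D Proof of Theorem 3

Put $n_0=(\kappa\vartheta)^{1/3}K^{2/3}\ge16$ and $n_1=K\sqrt{\kappa/m}$. It suffices to prove $Q\ge m\max\{n_0,n_1\}/512$.

### D.1 The instances

An instance has $B$ chains of $n$ links each, and every link is carried by one component. There are two cases.

- **Case I: $n_1\ge n_0$.** Let $B=m$ and $w=1/m$, and let $n$ be the largest even integer not exceeding $n_1/8$. Component $b$ carries all of chain $b$.
- **Case II: $n_1<n_0$.** Since $n_1\ge n_0^{3/2}/\sqrt m$, we have $n_0<m$. Let $B=1$, let $n$ be the largest even integer not exceeding $n_0/4$, and let $w=(1-\vartheta)/m+\vartheta/n$. Assign the links to components by a uniformly random injection.

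In both cases $n\ge2$, $w\ge1/m$ and $w\kappa K^2\ge64n^2$. Moreover, some $p\in\mathcal U$ has $p_i=w$ on all carriers and $p_i\le w$ elsewhere. Define
$$\zeta=\frac K{4n},\qquad\varrho=e^{-\zeta},\qquad\omega=\frac\varrho{(1-\varrho)^2}=\frac1{4\sinh^2(\zeta/2)}\le\frac1{\zeta^2},\qquad c_0=\frac\mu{1-\varrho}.$$

The variable $x$ consists of:

- scalars $\xi_{b,0}\in[0,1]$ for $b\in[B]$;
- blocks $x_{b,j}$ in the unit ball of $\mathbb R^{d_0}$ for $b\in[B]$ and $j\in[n]$;
- slacks $\sigma\in\mathbb R^m_+$.

Draw independent uniform unit vectors $v_{b,j}\in\mathbb R^{d_0}$, and put $\xi_{b,j}=\langle v_{b,j},x_{b,j}\rangle$. For a small $\delta>0$, let
$$f_i(x)=\frac{\mu\omega}{2w}\sum_{(b,j)\text{ carried by }i}(\xi_{b,j-1}-\xi_{b,j}-2\delta)_+^2-\frac{\sigma_i}\delta,$$
$$r(x)=\frac\mu2\|x\|^2-c_0\sum_b\xi_{b,0}+\frac w\delta\sum_i\sigma_i,$$
with $r=\infty$ outside the stated domain. The function $r$ is $\mu$-strongly convex and does not depend on the random choices.

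A path Laplacian has norm at most $4$. So each $f_i$ is convex and smooth with constant
$$\frac{4\mu\omega}w\le\frac{64\mu n^2}{wK^2}\le L.$$
At $x_0=0$ we have $\Psi(x_0)=0$, and the tangent of $f_i$ is $-\sigma_i/\delta$. Since $w\ge1/m$, Assumption 2 holds with $\Delta=Bc_0$. Any other value of $\Delta$ is obtained by replacing each function $F\in\{r,f_i\}$ by $c^2F(\cdot/c)$, which preserves $L$ and $\mu$.

### D.2 Unfinished chains force a large error

On $[0,1]\times[-1,1]^n$, define
$$H_\delta(\xi)=\frac\mu2\|\xi\|^2-c_0\xi_0+\frac{\mu\omega}2\sum_{j=1}^n(\xi_{j-1}-\xi_j-2\delta)_+^2.$$
The weights $p$ above give $\Psi(x)\ge\sum_bH_\delta(\xi_b)$. Also $H_\delta\to H_0$ uniformly as $\delta\to0$.

The minimizer of $H_0$ is the decreasing sequence
$$\xi_j^*=\frac{\varrho^j+\varrho^{2n+1-j}}{1+\varrho^{2n+1}}\ge\varrho^j,\qquad 0\le j\le n.$$
To check this, extend the formula to $j=n+1$, where it gives $\xi^*_{n+1}=\xi^*_n$. For $1\le j\le n$, the partial derivative is $\mu[\xi_j^*+\omega(2\xi_j^*-\xi_{j-1}^*-\xi_{j+1}^*)]=0$. At the upper bound $\xi_0^*=1$, the partial derivative is
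$$\mu[1+\omega(1-\xi_1^*)]-c_0\le\mu[1+\omega(1-\varrho)]-c_0=0.$$

Define $x^\sharp$ by $\xi_{b,0}=1$ and $x_{b,j}=\xi_j^*v_{b,j}$, with the slacks chosen so that every $f_i$ vanishes. These slacks are $O(\delta)$, so
$$\Psi(x^\sharp)=r(x^\sharp)\le BH_0(\xi^*)+o(1).$$
Here and below, $o(1)$ refers to $\delta\to0$ and is uniform in $d_0$ and in the random choices.

Call chain $b$ *unfinished* at $x$ if $|\xi_{b,j}|\le\delta$ for all $j>n/2$. Suppose at least half of the chains are unfinished. Strong convexity of $H_0$ and $\varrho^n=e^{-K/4}$ give
$$\Psi(x)-\Psi(x^\sharp)\ge\frac{B\mu}4\sum_{j=n/2+1}^n\varrho^{2j}-o(1)\ge\frac\Delta8e^{-K/2}\big(1-e^{-K/4}\big)-o(1).\tag{14}$$
Fix $\delta$ so small that the right-hand side exceeds $\Delta e^{-K}=\epsilon$.

### D.3 Links are found one at a time

Run the algorithm against a simulated oracle. Initially no link is revealed. If the called component carries the first unrevealed link of a chain, that one link and its vector are revealed. The answer is then computed from the slack term and the revealed links only.

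In this simulation, each query point and the output are independent of the vectors not yet revealed. We may assume that the output lies in $\operatorname{dom}r$. For an unrevealed vector, Chebyshev's inequality gives $\Pr(|\xi_{b,j}|>\delta)\le1/(d_0\delta^2)$. Take $d_0\ge4(Q+1)Bn/\delta^2$. With probability at least $3/4$, all these inner products are at most $\delta$ in absolute value.

A link omitted from an answer involves two vectors that were both unrevealed when the query was chosen. On the event above, it therefore has zero value and zero gradient. The simulated and true runs then coincide, and every chain with at most $n/2$ revealed links is unfinished at the output.

**Case I.** Each call reveals at most one link. If $Q\le mn/4$, at least half of the chains have at most $n/2$ revealed links. By (14), the algorithm succeeds with probability at most $1/4$. Hence $Q>mn/4\ge mn_1/64$.

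**Case II.** After the algorithm stops, continue the simulation by calling the components cyclically. Let stage $j$ consist of the calls after link $j-1$ is revealed, up to the call that reveals link $j$.

Given the history at the start of stage $j$, the carrier of link $j$ is uniform among $m-j+1\ge3m/4$ components. No answer depends on that carrier until it is called. So the stage has at most $m/8$ calls with probability at most $1/6$. Call such a stage *short*. The expected number of short stages among the first $n/2$ is at most $n/12$.

Suppose $Q\le mn/64$. If the first $n/2$ stages fit within $Q$ calls, then at least $3n/8$ of them are short. By Markov's inequality, this has probability at most $2/9$. By (14), the algorithm succeeds with probability at most $1/4+2/9<1/2$. Hence $Q>mn/64\ge mn_0/512$. This proves the bound for (1).

### D.4 The constrained problem

Let $\vartheta=1$, and consider (2) with $g_i=f_i$. The point $x^\sharp$ is feasible, and every feasible $x$ satisfies $r(x)\ge\Psi(x)$. Thus (14) also bounds $r(x)-r^*$ from below, and Section D.3 applies unchanged.

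It remains to bound the multipliers, which exist because large slacks give a Slater point. Constraints without links follow from $\sigma\ge0$, so they can be given multiplier zero. There are $1/w$ carriers. Stationarity in $\sigma_i$ bounds the multiplier of each carrier by $w+\mu\delta\sigma_i$, and $\sigma_i=O(\delta)$ at the optimum. For small $\delta$, the multipliers therefore sum to at most $2$. ∎
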